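# A Fenchel-Young inequality with a remainder on manifolds and sharp backward stability of optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a quantitative Fenchel-Young inequality for the action of any smooth Tonelli Lagrangian on a closed manifold. The remainder is measured after trimming both ends of the minimizing curves and modifying the potential. For the squared distance on a closed Riemannian manifold it follows, with no curvature assumption, that every $\varepsilon$-cyclically monotone set lies within $C\sqrt\varepsilon$ of a cyclically monotone set. Moreover, a plan whose cost exceeds the minimum by $\varepsilon$ lies within $W_2$-distance $C\varepsilon^{1/3}$ of a plan which is exactly optimal between its own marginals. The exponent $1/3$ is sharp whenever the weak Ma-Trudinger-Wang condition fails, and it becomes $1/2$ under Loeper's support property. It is also the sharp exponent for the quadratic problem with three or more marginals in a ball of $\mathbb R^n$, $n\ge2$.

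**Keywords:** Fenchel-Young inequality, Brøndsted-Rockafellar theorem, backward stability of optimal transport, Ma-Trudinger-Wang condition, Wasserstein barycenters.

## 1 A quantitative Fenchel-Young inequality on manifolds

Let $M\subset\mathbb R^m$ be a smooth compact connected manifold without boundary, of positive dimension. Covectors are identified with tangent vectors through the Euclidean product. Let $L:TM\to\mathbb R$ be a smooth Tonelli Lagrangian, i.e. superlinear and with positive definite Hessian in the fibers, and set
$$c_\tau(x,y):=\min\Big\{\int_0^\tau L(\alpha,\dot\alpha)\ :\ \alpha(0)=x,\ \alpha(\tau)=y\Big\}.$$
The main example is half the square of a Riemannian norm, for which $c_\tau=d^2/(2\tau)$. For $u\in C(M)$, the conjugate and the gap are
$$u^c(y):=\max_x\{-c_1(x,y)-u(x)\},\qquad G_u(x,y):=u(x)+u^c(y)+c_1(x,y)\ge0 .$$

In a Hilbert space, Carlier [7] showed that the Fenchel-Young gap of a convex function dominates half the squared distance to the graph of its subdifferential; see [3] for monotone operators. The literal analogue is false on manifolds, where a small gap need not force a point to be close to $\{G_u=0\}$ (Remark 3.3). We recover a quadratic remainder by moving this set slightly. For $t\in[0,1/4]$, define
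$$u_t(z):=\max_y\{-c_{1-t}(z,y)-u^c(y)\},\qquad \Gamma_t:=\{(z,y): z\text{ minimizes }u_t+c_{1-2t}(\cdot,y)\}.$$
The set $\Gamma_t$ is compact and nonempty. Summing the minimality inequalities along a cycle shows that it is cyclically monotone for $c_{1-2t}$.

**Theorem 1.1.** *There is $\kappa>0$, depending only on $M$ and $L$, with the following property. Let $u\in C(M)$, let $t\in(0,1/4]$, let $\alpha:[0,1]\to M$ minimize the action between $x$ and $y$, and let $\delta$ be the distance from $(\alpha(t),\alpha(1-t))$ to $\Gamma_t$. Then*
$$G_u(x,y)\ge\kappa\min(t^2,\delta^2)\qquad\text{and}\qquad G_u(x,y)\ge\kappa\, t\,\delta^2.\tag{1.1}$$

The first inequality is the main one, since it gives $\delta^2\le G_u/\kappa$ as soon as $G_u<\kappa t^2$. Nothing is assumed about curvature or the cut locus. Combining forward and backward Lax-Oleinik operators, as we do in defining $\Gamma_t$, is familiar from Bernard's version of the Lasry-Lions regularization [4].

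Below, $C$ and $\kappa$ denote positive constants, which may change from line to line and depend only on $M$ and $L$. We use standard facts about Tonelli Lagrangians [9, 5]. Minimizers exist and are extremals, and the Hamiltonian flow is smooth and complete. For $\tau\in[1/2,1]$, the costs $c_\tau$ are uniformly bounded and Lipschitz, and the momenta of minimizers of duration $\tau$ are bounded by a constant $R$. We write $\beta_{z,p}$ for the extremal which starts at $z$ with momentum $p$. Adding a constant, we assume $L\ge0$.

It will be convenient to add curves as vectors of $\mathbb R^m$. Let $\rho$ be the nearest point projection onto $M$, which is smooth on a tube $\{\operatorname{dist}(\cdot,M)<4r\}$. Choose smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. The first is compactly supported in this tube and equals $1$ at distance at most $3r$ from $M$. The second equals $0$ at distance at most $r$, and $1$ at distance at least $2r$. Put
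$$\mathcal L(z,w):=\chi_1(z)L(\rho(z),D\rho(z)w)+\Lambda\chi_2(z)(1+|w|^2),\qquad \mathcal A(\zeta):=\int\mathcal L(\zeta,\dot\zeta).$$
If $\Lambda$ is large, every Lipschitz curve $\zeta:[0,\tau]\to\mathbb R^m$ with endpoints in $M$ and $\tau\in[1/2,1]$ satisfies
$$\mathcal A(\zeta)\ge c_\tau(\zeta(0),\zeta(\tau)).\tag{1.2}$$
Indeed, either $\zeta$ stays within $3r$ of $M$ and $\mathcal A(\zeta)\ge\mathcal A(\rho\circ\zeta)$, or it crosses the shell between the distances $2r$ and $3r$ and $\mathcal A(\zeta)\ge2\Lambda r$.

Let $\beta:[s_0,s_1]\to M$ be an extremal with momentum $p(s)$, and let $a:[s_0,s_1]\to\mathbb R^m$ be Lipschitz. On $M$, the differential $D\rho$ is the orthogonal projection onto the tangent space. The first variation formula and Taylor's formula therefore give
$$\mathcal A(\beta+a)=\mathcal A(\beta)+p(s_1)\cdot a(s_1)-p(s_0)\cdot a(s_0)+\mathcal R(\beta,a),\tag{1.3}$$
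where, with $J\beta:=(\beta,\dot\beta)$,
$$\mathcal R(\beta,a)=\int_{s_0}^{s_1}\!\int_0^1(1-\theta)\,D^2\mathcal L(J\beta+\theta Ja)[Ja,Ja]\,d\theta\,ds .$$
All the curves used below have duration at most $1$ and are bounded in $W^{1,\infty}$ by a constant depending only on $M$ and $L$. Since $J\beta_{z,p}$ is smooth in $p$, we get
$$|\mathcal R(\beta,a)|\le C\|a\|_{H^1}^2,\qquad |D_p^2\,\mathcal R(\beta_{z,p},a)|\le C\|a\|_{H^1}^2\quad\text{for }|p|\le R.\tag{1.4}$$

Write $T:=1-t$ and $S:=1-2t$. A momentum $p$ with $|p|\le R$ is called *active* at $z$ if
$$u_t(z)=-\mathcal A(\beta_{z,p}|_{[0,T]})-u^c(\beta_{z,p}(T)).$$
Every point has an active momentum, and the set of active pairs $(z,p)$ is compact.

Loeper [17] showed that, in the absence of a curvature condition, an average of active momenta may fail to produce a contact pair. The obstruction is the cross-curvature of Kim and McCann [14]. Our first lemma says that shortening the curves by $t$ compensates for it when the variance of the momenta is at most $\kappa t$. The gain comes from rounding a corner, as in Mather's crossing lemma [19].

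**Lemma 1.2** (Averaging active momenta). *There is $\kappa_0>0$ such that the following holds for all $u$ and all $t\in(0,1/4]$. Let $\bar p=\sum_j\lambda_jp_j$ be a convex combination of momenta active at $z$. If $V:=\sum_j\lambda_j|p_j-\bar p|^2\le\kappa_0t$, then $(z,\beta_{z,\bar p}(S))\in\Gamma_t$.*

*Proof.* Let $\bar\beta:=\beta_{z,\bar p}$ and $\beta_j:=\beta_{z,p_j}$ on $[0,T]$, and let $\bar y:=\bar\beta(S)$. Fix $z'\in M$. Let $\zeta$ be a minimizer from $z'$ to $\bar y$ on $[0,S]$, continued by $\bar\beta$ on $[S,T]$. Denote by $e$ the jump of its momentum at time $S$. Running the flow backwards from $\bar y$ gives $\|\zeta-\bar\beta\|_{W^{1,\infty}}\le C|e|$.

Let $b$ be the continuous piecewise affine function which vanishes outside $[S-t,S+t]$ and equals $\theta te$ at $S$, where $\theta\in(0,1]$. Then $\|b\|_{H^1}^2\le3\theta^2t|e|^2$. Applying (1.3) and (1.4) to the two pieces of $\zeta$, we obtain
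$$\mathcal A(\zeta+b)\le\mathcal A(\zeta)-\theta t|e|^2+C\theta^2t|e|^2\le\mathcal A(\zeta)-\tfrac{\theta}{2}t|e|^2\tag{1.5}$$
for a fixed small $\theta$.

Put $a:=\zeta+b-\bar\beta$, so that $a(0)=z'-z$, $a(T)=0$ and $\|a\|_{W^{1,\infty}}\le C|e|$. Consider
$$\Phi(p):=\mathcal A(\beta_{z,p}+a)-\mathcal A(\beta_{z,p})=-p\cdot(z'-z)+\mathcal R(\beta_{z,p},a).$$
The first term on the right is linear in $p$, so (1.4) gives $|D^2\Phi|\le C|e|^2$. Hence, by (1.5),
$$\sum_j\lambda_j\Phi(p_j)\le\Phi(\bar p)+CV|e|^2\le\mathcal A(\zeta)-\mathcal A(\bar\beta)+\big(CV-\tfrac\theta2t\big)|e|^2.$$
The last term is nonpositive if $\kappa_0$ is small. Moreover,
$$\mathcal A(\zeta)-\mathcal A(\bar\beta)=c_S(z',\bar y)-\mathcal A(\bar\beta|_{[0,S]})\le c_S(z',\bar y)-c_S(z,\bar y).$$
Finally, $\beta_j+a$ joins $z'$ to $\beta_j(T)$ and $p_j$ is active. By (1.2),
$$u_t(z')\ge-\mathcal A(\beta_j+a)-u^c(\beta_j(T))=u_t(z)-\Phi(p_j).$$
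Averaging over $j$ yields $u_t(z')+c_S(z',\bar y)\ge u_t(z)+c_S(z,\bar y)$. □

The second lemma produces such a convex combination near any minimizer with a small gap. The quadratic penalization replaces the resolvent used in [7]. The important additional information is the bound on the variance.

**Lemma 1.3.** *Let $t\in[0,1/4]$, let $\alpha:[0,1]\to M$ be a minimizer from $x$ to $y$, and let $E:=G_u(x,y)$. Let $z_0$ and $p_0$ be the position and momentum of $\alpha$ at time $t$. There exist $z\in M$ and a convex combination $\bar p=\sum_{j\ge1}\lambda_jp_j$ of momenta active at $z$ such that*
$$|z-z_0|^2+|\bar p-p_0|^2+t\sum_j\lambda_j|p_j-p_0|^2\le CE.\tag{1.6}$$

*Proof.* Apply (1.2), (1.3) and (1.4) with $a(s)=(1-s/T)(z'-z)$. We obtain a constant $K$ such that, for $z,z'\in M$ and $|p|\le R$,
$$u_t(z')\ge-\mathcal A(\beta_{z,p}|_{[0,T]})-u^c(\beta_{z,p}(T))+p\cdot(z'-z)-K|z'-z|^2.\tag{1.7}$$
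Set $m_0:=-\mathcal A(\alpha|_{[t,1]})-u^c(y)$, so that $u(x)+\mathcal A(\alpha|_{[0,t]})=m_0+E$. For every $y'$ we have
$$-u^c(y')\le u(x)+c_1(x,y')\le m_0+E+c_T(z_0,y').$$
Together with (1.7), this gives
$$u_t(z_0)\le m_0+E,\qquad u_t(z')\ge m_0+p_0\cdot(z'-z_0)-K|z'-z_0|^2.\tag{1.8}$$
Let $z$ minimize $z'\mapsto u_t(z')-p_0\cdot(z'-z_0)+2K|z'-z_0|^2$ on $M$, and put $h:=z-z_0$. Then (1.8) gives $K|h|^2\le E$. Let $\bar p$ be the orthogonal projection of $p_0-4Kh$ onto $T_zM$. Since $p_0\in T_{z_0}M$, we have $|\bar p-p_0|\le C|h|$.

We claim that $\bar p$ is in the convex hull of the momenta active at $z$. Given a unit vector $\xi\in T_zM$, take $z_i\to z$ in $M$ with $(z_i-z)/|z_i-z|\to\xi$, and take active momenta at $z_i$. A subsequence of these converges to some $p$ active at $z$. The minimality of $z$, and (1.7) written at $z_i$, give along this subsequence
$$\bar p\cdot\xi\le\limsup_i\frac{u_t(z_i)-u_t(z)}{|z_i-z|}\le p\cdot\xi .$$
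The claim follows by separation. Write $\bar p=\sum_j\lambda_jp_j$ accordingly.

It remains to bound the last term in (1.6), for $t>0$. Put $\eta_j:=p_j-p_0$, $\beta_j:=\beta_{z,p_j}|_{[0,T]}$ and $k:=\theta t\eta_j$, where $\theta\in(0,1]$. We join $x$ to $\beta_j(T)$ by the curve
$$\alpha(s)+\frac st\,k\quad\text{for }s\in[0,t],\qquad \beta_j(s-t)+\frac{1-s}{T}\,(k-h)\quad\text{for }s\in[t,1].$$
Both pieces equal $z_0+k$ at time $t$. By (1.2), (1.3), (1.4) and then (1.8),
$$\begin{aligned}0\le G_u(x,\beta_j(T))&\le m_0+E-u_t(z)+p_0\cdot k-p_j\cdot(k-h)+C\big(|k|^2/t+|h|^2\big)\\ &\le E+\eta_j\cdot h-\theta(1-C\theta)\,t|\eta_j|^2+C|h|^2 .\end{aligned}$$
Fix $\theta$ with $C\theta\le1/2$ and average over $j$. The linear terms add up to $(\bar p-p_0)\cdot h\le C|h|^2\le CE$, and (1.6) follows. □

*Proof of Theorem 1.1.* Take $z$ and the $p_j$ from Lemma 1.3. Their variance satisfies $V\le\sum_j\lambda_j|p_j-p_0|^2\le CE/t$. If $E<\kappa t^2$ with $\kappa$ small, then $V\le\kappa_0t$, and Lemma 1.2 gives $(z,\beta_{z,\bar p}(S))\in\Gamma_t$. Since $\alpha(1-t)=\beta_{z_0,p_0}(S)$, we get
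$$\delta\le C(|z-z_0|+|\bar p-p_0|)\le C\sqrt E .$$
This proves the first inequality. For the second, choose $j$ with $t|p_j-p_0|^2\le CE$ and apply Lemma 1.2 to the single momentum $p_j$, for which $V=0$. This gives $\delta\le C\sqrt{E/t}$. □

## 2 A Brøndsted-Rockafellar theorem for optimal transport

In this section and the next, $M$ is Riemannian, $L$ is half the squared norm and $c:=c_1=d^2/2$. Since $c_{1-2t}$ is a multiple of $c$, the set $\Gamma_t$ is $c$-cyclically monotone. Trimming a geodesic moves its endpoints by at most $t\operatorname{diam}M$, so (1.1) gives, for $t\in(0,1/4]$,
$$\operatorname{dist}((x,y),\Gamma_t)\le Ct\quad\text{if }G_u(x,y)<\kappa t^2,\tag{2.1}$$
$$\operatorname{dist}((x,y),\Gamma_t)^2\le C\big(t^2+G_u(x,y)/t\big)\quad\text{for all }(x,y).\tag{2.2}$$

Let $\mathcal O$ be the set of probability measures on $M\times M$ which are optimal plans between their own marginals. These are exactly the measures with cyclically monotone support [22]. A set $\Gamma\subset M\times M$ is called *$\varepsilon$-cyclically monotone* if
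$$\sum_{i=1}^kc(x_i,y_i)\le\sum_{i=1}^kc(x_{i+1},y_i)+k\varepsilon$$
for all $(x_1,y_1),\dots,(x_k,y_k)\in\Gamma$, with $x_{k+1}=x_1$. Examples are the sets $\{G_u\le\varepsilon\}$, and the support of any optimal plan for a continuous cost which differs from $c$ by at most $\varepsilon/2$.

For the Euclidean quadratic cost, the Brøndsted-Rockafellar theorem [6] places such a set within $C\sqrt\varepsilon$ of the graph of a subdifferential. For smooth nondegenerate costs, Minty's change of variables places it locally near a Lipschitz graph [20, 8], but that graph need not be cyclically monotone. We obtain the full Euclidean conclusion on every closed manifold.

**Theorem 2.1.** *For every $\varepsilon>0$, every $\varepsilon$-cyclically monotone set $\Gamma$ is contained in the $C\sqrt\varepsilon$-neighborhood of a compact cyclically monotone set $\Gamma'$. Consequently, for every probability measure $\gamma$ concentrated on $\Gamma$ there is $\gamma'\in\mathcal O$ with $W_\infty(\gamma,\gamma')\le C\sqrt\varepsilon$. The exponent $1/2$ cannot be improved on any $M$.*

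*Proof.* We may assume that $\Gamma$ is nonempty and that $\varepsilon$ is small. Following the construction of Rockafellar and Rüschendorf [22], fix $(x_0,y_0)\in\Gamma$ and set
$$u(x):=\sup\sum_{i=0}^k\big[c(x_i,y_i)-c(x_{i+1},y_i)-\varepsilon\big],$$
where the supremum runs over $k\ge0$ and $(x_1,y_1),\dots,(x_k,y_k)\in\Gamma$, with $x_{k+1}=x$. This is a supremum of equi-Lipschitz functions and $u(x_0)\le0$, so $u$ is Lipschitz. Appending a pair $(x,y)\in\Gamma$ to a chain shows that
$$u(x')\ge u(x)+c(x,y)-c(x',y)-\varepsilon\quad\text{for all }x',$$
i.e. $G_u(x,y)\le\varepsilon$. Now (2.1) applies with $t=2\sqrt{\varepsilon/\kappa}$, and we take $\Gamma'=\Gamma_t$. The plan $\gamma'$ is the image of $\gamma$ under a Borel nearest point map onto $\Gamma'$.

For sharpness, take $\Gamma=\{(x,x'),(x',x)\}$ with $d(x,x')=\sqrt\varepsilon$. If both pairs lie within $\delta<\sqrt\varepsilon/2$ of a cyclically monotone set, the two-point inequality in that set gives $\sqrt\varepsilon-2\delta\le2\delta$. Hence $\delta\ge\sqrt\varepsilon/4$. □

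*Remark 2.2* (Convex costs). Theorem 2.1 also holds on any ball of $\mathbb R^n$ for the cost $h(y-x)$, with $\Gamma'\subset\mathbb R^n\times\mathbb R^n$, if $h$ is smooth and superlinear with $D^2h>0$. Indeed, take $L(x,w)=h(w)$ on a flat torus so large that $c_\tau(x,y)=\tau h((y-x)/\tau)$ on the doubled ball, for $\tau\in[1/2,1]$. The same proof gives a nearby set which is cyclically monotone for $h((y-x)/(1-2t))$. It remains to dilate this set by the factor $(1-2t)^{-1}$, which moves it by at most $C\sqrt\varepsilon$.

As an application, consider the entropic plan $\gamma_\varepsilon$, which minimizes $\int c\,d\gamma+\varepsilon\,\mathrm{Ent}(\gamma\,|\,\mu\otimes\nu)$ among plans with marginals $\mu$ and $\nu$.

**Corollary 2.3.** *For all probability measures $\mu,\nu$ on $M$ and all $\varepsilon\in(0,1/2]$,*
$$W_2(\gamma_\varepsilon,\mathcal O)\le C\sqrt{\varepsilon\log(1/\varepsilon)} .$$

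*Proof.* It is classical (see e.g. [8]) that $\gamma_\varepsilon=e^{-H/\varepsilon}\mu\otimes\nu$, where $H(x,y)=f(x)+g(y)+c(x,y)$ and $f,g$ have the same Lipschitz bound as $c$. Let $n:=\dim M$ and $\ell:=\varepsilon\log(1/\varepsilon)$. Let $A_\mu$ be the set of points $x$ with $\mu(B(x,\varepsilon))\ge\varepsilon^{n+1}$, and define $A_\nu$ likewise. Covering $M$ by $C\varepsilon^{-n}$ balls of radius $\varepsilon/2$ shows that $\mu(M\setminus A_\mu)+\nu(M\setminus A_\nu)\le C\varepsilon$. For $(x,y)\in A_\mu\times A_\nu$,
$$1\ge\gamma_\varepsilon\big(B(x,\varepsilon)\times B(y,\varepsilon)\big)\ge\varepsilon^{2n+2}e^{-C-H(x,y)/\varepsilon},$$
so $H(x,y)\ge-C\ell$. Also $\gamma_\varepsilon(H>\ell)\le\varepsilon$. The set $\{H\le\ell\}\cap(A_\mu\times A_\nu)$ is therefore $C\ell$-cyclically monotone, and its mass is at least $1-C\varepsilon$. Projecting $\gamma_\varepsilon$ onto the set given by Theorem 2.1 costs at most $C\ell+C\varepsilon$ in squared distance. □

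## 3 Stability of almost optimal plans

For a plan $\gamma$, let $\mathcal E(\gamma)$ be the difference between $\int c\,d\gamma$ and the optimal cost between its marginals. Our motivating question, raised in [7], is what a small value of $\mathcal E(\gamma)$ says about $\gamma$. Quantitative closeness to an optimal plan with the same marginals is known under regularity assumptions: a Lipschitz Brenier map [15], a strongly $c$-concave potential [12], or an upper Ahlfors regular marginal in $\mathbb R^n$ [11]. We assume nothing on the marginals but allow them to move. This leads to the modulus of *backward stability*
$$\omega(\varepsilon):=\sup\{W_2(\gamma,\mathcal O)\ :\ \mathcal E(\gamma)\le\varepsilon\}.$$
For the Euclidean quadratic cost, [7, Proposition 2.2] gives $\omega(\varepsilon)\le C\sqrt\varepsilon$.

The *weak Ma-Trudinger-Wang (MTW) condition* [18, 17] requires that
$$\partial_r^2\partial_s^2\,c\big(\exp_x(r\xi),\exp_x(v+s\eta)\big)\big|_{r=s=0}\le0$$
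for all $v$ in the open injectivity domain at $x$ and all orthogonal $\xi,\eta\in T_xM$. We say that $M$ has *Loeper's support property* if Lemma 1.2 holds for $t=0$ with no restriction on the variance. This means that ordinary subgradients of $c$-convex functions are $c$-subgradients.

**Theorem 3.1.** *Let $M$ be a closed connected Riemannian manifold. For all sufficiently small $\varepsilon>0$:*

*(i) $\kappa\varepsilon^{1/2}\le\omega(\varepsilon)\le C\varepsilon^{1/3}$;*

*(ii) if $M$ has Loeper's support property, then $\omega(\varepsilon)\le C\varepsilon^{1/2}$;*

*(iii) if the weak MTW condition fails at some point, then $\omega(\varepsilon)\ge\kappa\varepsilon^{1/3}$.*

Figalli, Rifford and Villani [10] derived the support property from the weak MTW condition together with convexity of the injectivity domains. The recent preprint [21] proves that, on a closed connected manifold of dimension at least two, the weak MTW condition alone implies it. Granting that result, which our proofs do not use, cases (ii) and (iii) are exhaustive in these dimensions, and the sharp exponent is always either $1/2$ or $1/3$.

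The lower bounds here and in Section 4 come from a light atom trapped by finitely many heavy ones.

**Lemma 3.2.** *Fix a point $o$ of the product space and constants $r,\kappa_1,n_0>0$. Suppose that for every small $s>0$ there is a nonempty set $F_s\not\ni o$, with at most $n_0$ points, such that:*

*(a) every plan $\gamma$ on $F_s\cup\{o\}$ satisfies $\mathcal E(\gamma)\le s\,\gamma(\{o\})$;*

*(b) no optimal plan has a support which meets $B(o,r)$ and all the balls $B(a,\kappa_1s)$, $a\in F_s$.*

*Then $\omega(\varepsilon)\ge\min(r,\kappa_1/\sqrt{2n_0})\,\varepsilon^{1/3}$ for small $\varepsilon$.*

*Proof.* Let $s=\varepsilon^{1/3}$. Give mass $s^2$ to $o$ and share the rest equally among the points of $F_s$. By (a), the resulting plan has $\mathcal E\le\varepsilon$. By (b), turning it into an optimal plan requires moving the mass $s^2$ by at least $r$, or moving a mass of at least $1/(2n_0)$ by at least $\kappa_1s$. □

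*Proof of Theorem 3.1.* By Kantorovich duality, every plan $\gamma$ admits $u\in C(M)$ with $\int G_u\,d\gamma=\mathcal E(\gamma)$. Projecting $\gamma$ onto $\Gamma_t$ and using (2.2) gives $\omega(\varepsilon)^2\le C(t^2+\varepsilon/t)$. The choice $t=\varepsilon^{1/3}$ proves the upper bound in (i). The lower bound follows from the uniform measure on the two pairs used in the proof of Theorem 2.1.

Under the support property, Lemma 1.3 with $t=0$ gives $\operatorname{dist}((x,y),\Gamma_0)^2\le CG_u(x,y)$. Projecting onto $\Gamma_0$ proves (ii).

For (iii), suppose that the condition fails for $(x_0,v,\xi,\eta)$. Put $y_0:=\exp_{x_0}v$, $o:=(x_0,y_0)$ and
$$b(x,y):=c(x,y_0)+c(x_0,y)-c(x,y)-c(x_0,y_0).$$
This function vanishes when $x=x_0$ or $y=y_0$, and it differs from $-c$ by functions of one variable. Near $y_0$, use the coordinate $Y=\exp_{x_0}^{-1}y-v$, so that $\nabla_xb(x_0,y)=Y$. Near $x_0$, use $X:=\nabla_Yb(x,y_0)$, whose differential at $x_0$ is the identity. Then $b-X\cdot Y$ vanishes to second order in $X$ and in $Y$ separately. Since $\xi\cdot\eta=0$,
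$$b(r\xi,r'\eta)=r^2r'^2\,(\beta_0+o(1))\quad\text{as }r,r'\to0 .$$
Replacing the line $X=r\xi$ by the geodesic $\exp_{x_0}(r\xi)$ changes $\partial_r^2b|_{r=0}$ only by a term linear in $Y$. The failure of the MTW condition thus means that $\beta_0<0$.

Hence $b(\pm r\xi,\pm r\eta)<0$ for some small $r>0$ and all four choices of signs. By continuity, we can choose finite sets $P$ near $\{\pm r\xi\}$ and $Q$ near $\{\pm r\eta\}$ such that $b<0$ on $P\times Q$ and, in our coordinates, the convex hulls of $P$ and $Q$ both contain $0$ in their interior. Near $o$ we then have
$$\max_{y'\in Q}b(x,y')\ge\kappa|X|,\qquad \max_{x'\in P}b(x',y)\ge\kappa|Y|,\qquad |b(x,y)|\le C|X||Y|.$$
So there is a ball $U$ centered at $o$ on which
$$\max_{y'\in Q}b(x,y')+\max_{x'\in P}b(x',y)\ge b(x,y).\tag{3.1}$$

The continuous function $f:=\max_{y'\in Q}b(\cdot,y')$ vanishes at $x_0$ and is negative on $P$. For small $s>0$, there are therefore $x_s\in M$ and $y_s\in Q$ with $f(x_s)=b(x_s,y_s)=-s$. Set
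$$F_s:=(P\times\{y_0\})\cup(\{x_0\}\times Q)\cup\{(x_s,y_s)\}.$$
Let $\varphi:=\max(0,s+f)$ and $\psi(y):=\max_x\{b(x,y)-\varphi(x)\}$. For small $s$, we have $\varphi=0$ on $P\cup\{x_s\}$, $\varphi(x_0)=s$, $\psi(y_0)=0$ and $\psi=-s$ on $Q$. The function $\varphi(x)+\psi(y)-b(x,y)$ is the gap $G_u$ of $u:=\varphi-c(\cdot,y_0)$. It vanishes on $F_s$ and equals $s$ at $o$, which proves (a) of Lemma 3.2.

To check (b), take $(x,y)\in U$, and let $y'\in Q$ and $x'\in P$ attain the maxima in (3.1). Replace the pairs
$$(x,y),\ (x_0,y'),\ (x_s,y_s),\ (x',y_0)\qquad\text{by}\qquad(x,y'),\ (x_0,y_s),\ (x_s,y_0),\ (x',y).$$
The total cost decreases by $b(x,y')+b(x',y)-b(x,y)+s\ge s$. Since $c$ is Lipschitz, the decrease remains positive if the three points of $F_s$ are moved by at most $\kappa_1s$, with $\kappa_1$ small. This proves (b), and (iii) follows. □

*Remark 3.3* (The potential has to move). In this example, $\{G_u=0\}$ is cyclically monotone and contains $F_s$, so it avoids the fixed ball $U$. Yet the gap at the center of $U$ is $s$, which is arbitrarily small. Thus, when the weak MTW condition fails, no modulus independent of $u$ bounds the distance to $\{G_u=0\}$ in terms of $G_u$.

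## 4 Several marginals and Wasserstein barycenters

The exponent $1/3$ also appears in flat space, as soon as there are three marginals. Let $B$ be the closed unit ball of $\mathbb R^n$. For $x\in B^N$, write $\sigma(x):=x_1+\dots+x_N$, and let $q:=|\cdot|^2/2$. The problem of Gangbo and Święch [13] amounts to maximizing $\int q(\sigma)\,d\gamma$ among plans on $B^N$ with given marginals. We define $\mathcal E$, $\mathcal O$ and $\omega$ for this problem as before; Lemma 3.2 is unchanged. Potentials $v_1,\dots,v_N$ are *admissible* if their gap
$$G(x):=\sum_iv_i(x_i)-q(\sigma(x))$$
is nonnegative. By duality, each plan $\gamma$ has admissible $N$-Lipschitz potentials with $\int G\,d\gamma=\mathcal E(\gamma)$.

Bartz, Bauschke, Phan and Wang [2] studied Minty's theorem in this setting, and Lim [16] showed that it fails for conjugate triples in the plane, where $\sigma(\{G=0\})$ can have a hexagonal hole. Our lower bound starts from a similar hexagon.

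**Theorem 4.1.** *For $N\ge2$ and small $\varepsilon$, one has $\omega(\varepsilon)\le C_N\varepsilon^{1/3}$, with $C_N$ independent of $n$. If $N\ge3$ and $n\ge2$, then also $\omega(\varepsilon)\ge\kappa_{N,n}\varepsilon^{1/3}$.*

*Proof of the upper bound.* Take optimal potentials for $\gamma$, fix $t\in(0,1)$, and put $r(x):=t+\sqrt{G(x)/t}$. Say that $x'$ *covers* $x$ if $|\sigma(x)-\sigma(x')|<2\sqrt N\,r(x)$. Choose $x^1,x^2,\dots$ successively, each minimizing $G$ on the compact set of points not yet covered. With $z^k:=\sigma(x^k)$, we have
$$G(x^k)\le G(x^l)\quad\text{and}\quad|z^k-z^l|\ge2\sqrt N\,r(x^l)\qquad\text{for }k<l.\tag{4.1}$$
Since $r\ge t$, the process stops. Every $x$ is then covered by some $x^k$ with $G(x^k)\le G(x)$.

Exchange the $i$-th entries of $x$ and $x^k$ and add the two inequalities $G\ge0$. With $\Delta:=x_i-x_i^k$, this gives $|\Delta|^2\le\Delta\cdot(\sigma(x)-z^k)+2G(x)$. Hence the point $\hat x^k\in B^N$ with entries $\hat x_i^k:=(1-t)x_i^k+tz^k/N$ satisfies $|x-\hat x^k|\le C_Nr(x)$.

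We claim that every plan on $\{\hat x^k\}$ is optimal. Consider the affine functions
$$\ell_i^k(z):=(1-t)\Big[x_i^k\cdot z-v_i(x_i^k)+\frac{G(x^k)}N\Big]+\frac tN\big[q(z)-q(z-z^k)\big].$$
The slope of $\ell_i^k$ is $\hat x_i^k$, and $\sum_i\ell_i^k(z)=q(z)-q(z-z^k)$. For arbitrary indices $k_1,\dots,k_N$, admissibility gives
$$\sum_i\ell_i^{k_i}(z)\le q(z)+\frac1N\sum_i\big[G(x^{k_i})-t\,q(z-z^{k_i})\big].$$
Suppose that the indices are not all equal, and let $l$ be the largest. By (4.1),
$$t\sum_iq(z-z^{k_i})\ge Nt\,r(x^l)^2\ge\sum_iG(x^{k_i}).$$
So in all cases the functions $\phi_i:=\max_k\ell_i^k$ satisfy $\sum_i\phi_i\le q$, and their Legendre transforms are admissible. Their gap vanishes at $\hat x^k$, because $\sum_i\phi_i^*(\hat x_i^k)\le-\sum_i\ell_i^k(0)=q(z^k)$. This proves the claim.

We conclude that $W_2^2(\gamma,\mathcal O)\le C_N(t^2+\mathcal E(\gamma)/t)$, and we take $t=\varepsilon^{1/3}$. □

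*Proof of the lower bound.* We check the hypotheses of Lemma 3.2 with $o=0$. Entries of index $i>3$ will all be $0$, with $v_i(0)=0$, and we omit them from the construction. The potentials are defined on finite sets $X_1,X_2,X_3\subset B$, which suffices for (a).

*Step 1: a hexagon.* Let $e(\theta)$ be the unit vector at angle $\theta$, in degrees, in the first coordinate plane. Fix a small $\eta>0$, and put $\psi:=30-\eta$ and $\ell:=1/(2\cos\psi)\le1/\sqrt3$. For $k\in\mathbb Z/6\mathbb Z$, let $a^k$ have entry $0$ in position $k$ and entries $\ell\,e(60k\mp\psi)$ in positions $k\pm1$, positions being taken modulo $3$. Then $\sigma(a^k)=p_k:=e(60k)$. The set $X_j$ of $j$-th entries consists of $0$ and the four points $\pm\ell\,e(60j+90\pm\eta)$. Set $v_j(0)=0$, and $v_j=1/4$ at the other four points.

- With one nonzero entry, $G=1/4-\ell^2/2>0$.
- Two nonzero entries make an angle of at least $2\psi$, so $|\sigma|\le1$ and $G\ge0$. Equality holds only at the $a^k$.
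- With three nonzero entries, $|\sigma|^2\le4/3$ in the limit $\eta=0$. Thus $G=3/4-|\sigma|^2/2>0$ for small $\eta$.

Hence $G\ge0$ on $X_1\times X_2\times X_3$, and $G$ vanishes exactly at $0$ and at the $a^k$.

*Step 2: thickening.* Let $\xi$ range over the $2n$ vectors $\pm\epsilon e_1,\dots,\pm\epsilon e_n$. Replace each nonzero entry $a_j^k$ by the points $a_j^k+\xi/2$, with potential
$$\tfrac14+\tfrac12\,p_k\cdot\xi+\tfrac14|\xi|^2.$$
If the two nonzero entries of $a^k$ are perturbed by $\xi/2$ and $\xi'/2$, the gap is $|\xi-\xi'|^2/8$. The gaps which were positive in Step 1 stay positive for a fixed small $\epsilon$. Denote by $a^{k,\xi}$ the tuples with $\xi'=\xi$. They have zero gap, and $\sigma(a^{k,\xi})=p_k+\xi$.

Now raise $v_1(0)$ by $s$, and lower $v_2$ by $s$ at the second entries of the tuples $a^{k,\xi}$ with $k\equiv1\pmod3$. The gaps $|\xi-\xi'|^2/8$ are unchanged. For small $s$, the potentials remain admissible and $G(0)=s$.

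*Step 3: linking.* Fix $a=(0,a_2,a_3):=a^{1,\xi}$ for one value of $\xi$. Extend $v_2$ to the segment $[0,a_2]$ by the formula $v_2(x_2)=\max_{X_1\times X_3}\{q(\sigma)-v_1-v_3\}$. This formula agrees with the old values on $X_2$, because every point of $X_2$ occurs in a tuple with zero gap. Since $v_2-q$ is a maximum of $|X_1||X_3|$ affine functions, there is a subdivision $0=w_0,w_1,\dots,w_J=a_2$ of the segment, with $J\le|X_1||X_3|$, on each piece of which the maximizer can be taken constant.

We thus get tuples $b^1,\dots,b^J$ with zero gap, such that $b^j$ has second entry $w_j$ and keeps a zero gap when this entry is replaced by $w_{j-1}$. For any admissible potentials $v_i'$ on $B$, with gap $G'$, it follows that
$$v_2'(w_j)-v_2'(w_{j-1})\le v_2(w_j)-v_2(w_{j-1})+G'(b^j).\tag{4.2}$$
Add the $w_j$ to $X_2$, and repeat the construction for $v_3$ on $[0,a_3]$.

Let $F_s$ consist of the $a^{k,\xi}$ and of the two chains of tuples just constructed. Its cardinality is bounded independently of $s$. We have $G=0$ on $F_s$ and $G(0)=s$, which proves (a).

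*Step 4: the origin is trapped.* Let $v_i'$ be admissible on $B$, and put $\delta:=\max_{F_s}G'$. We have
$$G'(0)-G'(a)=v_2'(0)-v_2'(a_2)+v_3'(0)-v_3'(a_3)+q(\sigma(a)),$$
and the same identity holds for $G$. Summing (4.2) and its analogue for $v_3'$ therefore gives $G'(0)\ge s-C\delta$.

Next, if $a^{k,\xi}$ has entry $0$ in position $i$, replacing this entry by $x_i$ and using $G'\ge0$ gives
$$v_i'(x_i)-v_i'(0)\ge x_i\cdot(p_k+\xi)-\delta .$$
For each $i\le N$, we may use two opposite vectors $p_k$ and every $\xi$. Hence $v_i'(x_i)-v_i'(0)\ge\epsilon|x_i|/\sqrt n-\delta$. On a fixed ball around $0$, we conclude that
$$G'(x)\ge s-C\delta+\frac{\epsilon}{\sqrt n}\sum_i|x_i|-q(\sigma(x))\ge s-C\delta .$$

Finally, take the $N$-Lipschitz potentials of an optimal plan whose support comes within $\kappa_1s$ of every point of $F_s$. Then $G'$ vanishes on this support, so $\delta\le C\kappa_1s$. If $\kappa_1$ is small, $G'$ is positive on the above ball, which the support must therefore avoid. This proves (b). □

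*Remark 4.2* (Barycenters). Let $\mu_1,\dots,\mu_N$ be supported in $B$, and let $\bar\mu$ minimize $\frac1N\sum_iW_2^2(\cdot,\mu_i)$ up to a small error $\varepsilon$. Glue optimal couplings into a random vector $(Z,X_1,\dots,X_N)$ with $Z\sim\bar\mu$, and let $\gamma$ be the law of $X$. By the multi-marginal description of barycenters due to Agueh and Carlier [1],
$$\mathbb E\,|Z-\sigma(X)/N|^2+\frac{2}{N^2}\,\mathcal E(\gamma)\le\varepsilon .$$
Theorem 4.1 then shows that $\bar\mu$ lies within $C_N\varepsilon^{1/3}$ of an exact barycenter of measures $\mu_i'$ with $W_2(\mu_i,\mu_i')\le C_N\varepsilon^{1/3}$. This holds in every dimension and requires no regularity of the $\mu_i$.
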